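# The sharp dependence on the number of agents in the central limit theorem for bounded composite functionals and systemic risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Dentcheva, Lin, and Stock proved central limit theorems for a fixed number $\ell$ of composite risk functionals and for their coherent aggregation into a systemic risk. We determine how fast $\ell$ may grow with the sample size $n$. We assume that the functionals have bounded depth and bounded, locally smooth layers, and that the smoothing bandwidth is $o(n^{-1/2})$. For $\ell\le n$, the worst-case Wasserstein error of the Gaussian approximation, over all joint distributions and all coherent aggregations, is then of exact order $\sqrt{\ell/n}$. The central limit theorem holds uniformly over this class if and only if $\ell=o(n)$. The upper bound rests on a Gaussian coupling in the maximum norm for independent vectors with bounded coordinates, which has no logarithmic factor and no condition on the covariance. The lower bound is an explicit system whose agents evaluate only expected losses. Comonotone coherent aggregations allow $\log\ell=o(n^{1/3})$.

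**Keywords:** coherent measure of risk, systemic risk, Gaussian coupling, discrepancy

## 1 Introduction

Financial networks and other distributed systems can have many components and few observations. One way to assess such a system is to let each of its $\ell$ agents evaluate its own risk and then aggregate the results by an outer coherent measure $\varrho_0$ [2]. The quantity of interest is

$$
\varrho_{\rm sys}[X]=\varrho_0(r),\qquad 
r_i=\mathbb E\Big[f^i_1\Big(\mathbb E\big[f^i_2(\cdots\mathbb E[f^i_{k+1}(X^i)]\cdots,X^i)\big],X^i\Big)\Big].
$$

The losses $X^1,\dots,X^\ell$ may be arbitrarily dependent.

Building on [8], Chen, Dentcheva, Lin, and Stock [5] estimate $r$ by a vector $\hat r$ that uses empirical or smoothed expectations in each layer. For fixed $\ell$, they show that $\sqrt n(\hat r-r)$ has a Gaussian limit in the differentiable case. They deduce a central limit theorem for every coherent $\varrho_0$. We ask how large a system this conclusion can cover.

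If $\varrho_0$ is the maximum, the theory of Gaussian approximation over rectangles allows $\ell$ to be exponential in a power of $n$ [6, 7]. General coherent aggregation behaves differently. Under the boundedness and smoothness assumptions of Section 2, and with negligible smoothing, we show that the worst error is of order $\sqrt{\ell/n}$ for $\ell\le n$. It stays bounded away from zero for $\ell\ge n$.

The main step is a result about sums. Let $Y_1,\dots,Y_n$ be independent centered vectors in $[-1,1]^\ell$. We show that their sum can be coupled with a Gaussian vector $Z$ of the same covariance so that

$$
\mathbb E\Big\|\sum_{t=1}^nY_t-Z\Big\|_\infty\le C\sqrt\ell .
$$

Even sub-Gaussian control of each coordinate error at scale $\sqrt\ell$ would give only $\sqrt{\ell\log\ell}$ through a union bound. The absence of the logarithm parallels Spencer's discrepancy theorem [18].

Section 2 gives the assumptions and discusses earlier work. Section 3 proves the coupling theorem, and Section 4 transfers it to composite functionals. Section 5 treats systemic risk and contains the matching lower bound. Section 6 concludes.

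## 2 Framework and Preliminaries

Let $P_n$ be the empirical measure of $n$ independent copies of $X=(X^1,\dots,X^\ell)\sim P$. For agent $i$, put

$$
\bar\eta^i_{k+1}=\mathbb Ef^i_{k+1}(X^i),\qquad \bar\eta^i_j=\mathbb Ef^i_j(\bar\eta^i_{j+1},X^i),\qquad r_i=\bar\eta^i_1\in\mathbb R .
$$

The mixed estimator of [5] runs the same recursion with $P_n*\mu_n$ in the layers $j\in J$ and with $P_n$ in the others. Here $\mu_n$ is a probability measure. We denote the results by $\hat\eta^i_j$ and $\hat r_i=\hat\eta_1^i$. The bandwidth is $h_n=\max_i\int|z^i|\,\mu_n(dz)$, with $h_n=0$ if $J=\emptyset$.

We assume that the following conditions hold with one constant $L\ge1$ for all agents and layers.

- **(a1)** The depth $k$ and the dimensions of the vectors $\bar\eta_j^i$ are at most $L$.
- **(a2)** The function $f^i_j$ is bounded by $L$ and is $L$-Lipschitz in its last argument.
- **(a3)** For $j\le k$, on the ball of radius $1/L$ around $\bar\eta^i_{j+1}$, the Jacobian $\nabla_\eta f^i_j(\cdot,x)$ exists, is bounded by $L$, and is $L$-Lipschitz.

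These conditions are needed only on a set containing the arguments that can occur. For example, they cover mean–semideviations of a fixed order $p\ge2$ when the losses and smoothing variables are uniformly bounded and the semideviations are bounded away from zero.

Define the influence functions by $\psi^i_{k+1}=f^i_{k+1}-\bar\eta^i_{k+1}$ and

$$
\psi^i_j(x)=f^i_j(\bar\eta^i_{j+1},x)-\bar\eta^i_j+\mathbb E\big[\nabla_\eta f^i_j(\bar\eta^i_{j+1},X^i)\big]\psi^i_{j+1}(x).
$$

Let $\psi(X)=(\psi_1^i(X^i))_{i\le\ell}$ and $G\sim N(0,\operatorname{cov}\psi(X))$. For fixed $\ell$, this is the limit in [5, Theorem 4.1].

We measure errors by

$$
\mathcal W(U,U')=\inf\mathbb E\|U-U'\|_\infty=\sup_F|\mathbb EF(U)-\mathbb EF(U')| .
$$

The infimum is over couplings, and the supremum is over functions that are 1-Lipschitz for $\|\cdot\|_\infty$. By mollification we may require $F$ to have bounded derivatives of all positive orders. We call such an $F$ a *test function*, and write $F_K(x)=\mathbb EF(x+Z)$ for $Z\sim N(0,K)$. Adding a common independent vector does not increase $\mathcal W$.

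The letters $c,C$ denote positive universal constants, and $c_L,C_L$ depend only on $L$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|A|_8=(\sum_{i,j}A_{ij}^8)^{1/8}$.

Suppose $\Delta$ is a sum of $m$ independent centered $\ell\times\ell$ matrices whose entries have $L^8$ norm at most $\beta$. The Marcinkiewicz–Zygmund inequality, applied to each entry, gives

$$
\mathbb E|\Delta|_8^2\le\Big(\sum_{i,j}\mathbb E\Delta_{ij}^8\Big)^{1/4}\le C\ell^{1/2}m\beta^2. \tag{1}
$$

We also use the partition theorem of Marcus, Spielman, and Srivastava. Here $Q^+$ is the pseudoinverse.

**Theorem 2.1** ([15, Corollary 1.5]). *Let $N$ be a positive integer. Suppose finitely many vectors satisfy $\sum_t v_tv_t^\top\preceq Q$ and $v_t^\top Q^+v_t\le1/N$. Then they can be partitioned into $N$ classes $B$, each with $\sum_{t\in B}v_tv_t^\top\preceq(4/N)Q$.*

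The published statement assumes $\sum_tv_tv_t^\top=I$. The form above follows by whitening on the range of $Q$ and adding short vectors.

The closest earlier results are Gaussian couplings for sums. For normalized sums with bounded coordinates, the maximum-norm Yurinskii coupling in [3, Corollary 2.3] gives an error of order $\ell^{1/3}n^{-1/6}$ in probability, up to logarithms. Higher-order versions are developed in [4]. In the Euclidean norm, the bounds of Zhai [19] and of Eldan, Mikulincer, and Zhai [9] were made sharp by Fang, Su, Wang, and Wang [11]. In our setting they give $\ell/\sqrt n$. Both rates require $\ell$ to be smaller than $\sqrt n$. Ruan [17] controls coordinatewise mean-square errors under a single coupling. We know of no earlier bound of order $\sqrt{\ell/n}$ for the expected maximum error.

Several ideas below are borrowed. Coupling through a martingale embedding comes from [9]. The potential in Lemma 3.1 is the regularized maximum of [1], which Pesenti and Vladu [16] use to prove Spencer's theorem. The diagonal expression for the Gaussian transport cost is that of Fuchs and Caves [12]. Interpolating in two stages, through a law that has three matching moments and a Gaussian component, is also a known device; see [13].

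## 3 Central limit theorems in the maximum norm

### 3.1 A coupling of martingales

Call $(q_a)_{a\le\ell}$ a *frame* if $q_a=D^{5/8}e_a$, where $(e_a)$ is any orthonormal basis and $D=\operatorname{diag}(p)$ for some probability vector $p$. For positive semidefinite $A,A'$, define

$$
\mathcal D(A,A')=\sup_{\text{frames}}\sum_a\Big(\sqrt{q_a^\top Aq_a}-\sqrt{q_a^\top A'q_a}\Big)^2 .
$$

**Lemma 3.1.** *Let $M$ be a continuous martingale in $\mathbb R^\ell$ with $M_0=0$ and $d\langle M\rangle_s=A_s\,ds$, where $A$ is bounded, continuous, and adapted. Let $A'_s\succeq0$ be deterministic and continuous. Then*

$$
\mathcal W\Big(M_\tau,N\big(0,\textstyle\int_0^\tau A'_s\,ds\big)\Big)\le C\ell^{1/8}\Big(\mathbb E\int_0^\tau\mathcal D(A_s,A'_s)\,ds\Big)^{1/2}.
$$

*Proof.* We may assume $A_s,A'_s\succeq\varepsilon I$. Indeed, add an independent Brownian motion of covariance rate $\varepsilon I$ to $M$, and add $\varepsilon I$ to $A'$. This does not increase $\mathcal D$, and we can let $\varepsilon\downarrow0$ at the end.

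For $\alpha>0$, put

$$
\Psi(x)=\min_{u>\|x\|_\infty}\Big\{u+\frac{\alpha^4}{3}\sum_i\big[(u-x_i)^{-3}+(u+x_i)^{-3}\big]\Big\}.
$$

The minimizer $u(x)$ is smooth by the implicit function theorem. At the minimizer, the positive numbers

$$
p_i(x)=\alpha^4\big[(u-x_i)^{-4}+(u+x_i)^{-4}\big]
$$

sum to one. We have $\Psi(x)\ge\|x\|_\infty$ and $\Psi(0)=\frac43\alpha(2\ell)^{1/4}$, and $\nabla\Psi$ is bounded. Freezing $u=u(x)$ gives a majorant of $\Psi$ that touches it at $x$. Hence, with $D=\operatorname{diag}p(x)$,

$$
\nabla^2\Psi(x)\preceq4\alpha^4\operatorname{diag}\big[(u-x_i)^{-5}+(u+x_i)^{-5}\big]\preceq\frac4\alpha D^{5/4}. \tag{2}
$$

Given $x$ and $s$, set $\tilde A=D^{5/8}A_sD^{5/8}$ and $\tilde A'=D^{5/8}A'_sD^{5/8}$. Define

$$
S=\tilde A^{-1/2}(\tilde A^{1/2}\tilde A'\tilde A^{1/2})^{1/2}\tilde A^{-1/2},\qquad \Gamma_s(x)=D^{-5/8}SD^{5/8}.
$$

Then $S\tilde AS=\tilde A'$ and $\Gamma_sA_s\Gamma_s^\top=A'_s$. In particular, $\Gamma$ is bounded.

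Let $(e_a)$ be an orthonormal eigenbasis of $S$, with eigenvalues $s_a>0$. Since $e_a^\top\tilde A'e_a=s_a^2\,e_a^\top\tilde Ae_a$, we get

$$
\operatorname{tr}\big[D^{5/4}(I-\Gamma_s)A_s(I-\Gamma_s)^\top\big]=\sum_a(1-s_a)^2e_a^\top\tilde Ae_a\le\mathcal D(A_s,A'_s). \tag{3}
$$

The equation $dU_s=(I-\Gamma_s(U_s))\,dM_s$ with $U_0=0$ has bounded, locally Lipschitz coefficients, so it has a global solution. The continuous martingale $M-U$ has the deterministic covariation $\int A'_s\,ds$ and is therefore Gaussian. Itô's formula, (2), and (3) give

$$
\mathbb E\|U_\tau\|_\infty\le\mathbb E\Psi(U_\tau)\le\frac43\alpha(2\ell)^{1/4}+\frac2\alpha\,\mathbb E\int_0^\tau\mathcal D(A_s,A'_s)\,ds .
$$

Minimizing over $\alpha$ proves the lemma. ∎

The weights $p_i$ favor the coordinates whose current error is largest. The next inequality holds for all weights at once, so this adaptive choice costs nothing.

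**Lemma 3.2.** *For every frame and every finite family of symmetric matrices $\Delta_j$,*

$$
\sum_a\max_j|q_a^\top\Delta_jq_a|\le\Big(\sum_j|\Delta_j|_8^2\Big)^{1/2}.
$$

*In particular, $\mathcal D(A,A')\le|A-A'|_8$.*

*Proof.* Assign each $a$ to a maximizing index $j(a)$, and let $\epsilon_a\in\{-1,1\}$ be the corresponding sign. Put $E_j=\sum_{j(a)=j}\epsilon_ae_ae_a^\top$. The left-hand side equals

$$
\sum_j\big\langle D^{1/4}E_jD^{1/4},\,D^{3/8}\Delta_jD^{3/8}\big\rangle .
$$

The first factors satisfy

$$
\sum_j\|D^{1/4}E_jD^{1/4}\|_F^2\le\sum_{a,b}(e_a^\top D^{1/2}e_b)^2=\operatorname{tr}D=1 .
$$

By Hölder's inequality, the second factors satisfy

$$
\|D^{3/8}\Delta_jD^{3/8}\|_F^2=\sum_{i,i'}(p_ip_{i'})^{3/4}(\Delta_j)_{ii'}^2\le|\Delta_j|_8^2 .
$$

The Cauchy–Schwarz inequality gives the first claim. The second follows from $(\sqrt x-\sqrt y)^2\le|x-y|$. ∎

**Proposition 3.3.** *Let $Y_1,\dots,Y_m$ be independent centered vectors in $\mathbb R^\ell$ with $\mathbb EY_{ti}^{18}\le1$ for all $t,i$. Then*

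$$
\mathcal W\Big(\sum_tY_t,\;N\big(0,\textstyle\sum_t\operatorname{cov}Y_t\big)\Big)\le C(\ell m)^{1/4}.
$$

*Proof.* Approximating each $Y_t$ in $L^2$ by conditional expectations on finite partitions, we may assume that it has finite support.

Fix one summand $Y$, with atoms $y_a$. Start a Wright–Fisher diffusion $\pi_s$ at the law of $Y$. This is a continuous martingale in the simplex with $d\langle\pi^a,\pi^b\rangle_s=\pi_s^a(\delta_{ab}-\pi_s^b)\,ds$; see [10] for its existence.

The mean $m_s=\sum_a\pi_s^ay_a$ has covariation rate

$$
\Sigma_s=\sum_a\pi_s^ay_ay_a^\top-m_sm_s^\top .
$$

Thus $\mathbb E\Sigma_s=\operatorname{cov}Y-\int_0^s\mathbb E\Sigma_u\,du$, and so $\mathbb E\Sigma_s=e^{-s}\operatorname{cov}Y$. A draw from $\pi_s$ has the law of $Y$, and its mean squared distance from $m_s$ is $\operatorname{tr}\mathbb E\Sigma_s$. Hence $m_s\to Y$ in $\mathcal W$.

Jensen's inequality gives $\mathbb E(\Sigma_s)_{ii}^9\le1$. Therefore

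$$
\mathbb E(\Sigma_s)_{ii}^8\le\big(\mathbb E(\Sigma_s)_{ii}\big)^{1/8}\big(\mathbb E(\Sigma_s)_{ii}^9\big)^{7/8}\le e^{-s/8}.
$$

Since $\Sigma_s\succeq0$, every entry of $\Sigma_s$ has $L^8$ norm at most $e^{-s/64}$.

Let $M$ be the sum of independent such martingales, one for each $Y_t$, and let $A_s$ be its covariation rate. By Lemma 3.2 and (1),

$$
\mathbb E\,\mathcal D(A_s,\mathbb EA_s)\le C\ell^{1/4}m^{1/2}e^{-s/64}.
$$

Apply Lemma 3.1 with $A'_s=\mathbb EA_s$ and let $\tau\to\infty$. ∎

This bound has the desired order when $m\le C\ell$. The rest of the section shows that the error does not grow when more summands are added.

### 3.2 Replacing summands under Gaussian smoothing

In this subsection, $V_t$ are deterministic $\ell\times2$ matrices whose rows have Euclidean norm at most one. We write $K_T=\sum_{t\in T}V_tV_t^\top$.

**Lemma 3.4.** *Let $|B|\le2\ell$ and $\sigma_t>0$ for $t\in B$. Let $\Theta_t$ be independent centered symmetric $2\times2$ matrices with $\mathbb E\|\Theta_t\|^{32}\le1$. Put*

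$$
K=\sum_{t\in B}\sigma_tV_tV_t^\top,\qquad\Delta=\sum_{t\in B}\sqrt{\sigma_t}\,V_t\Theta_tV_t^\top .
$$

*Then every test function satisfies $\mathbb E\sup_x|\langle\nabla^2F_K(x),\Delta\rangle|\le C\sqrt\ell$.*

*Proof.* First consider independent centered $\Theta_t$ with $\|\Theta_t\|\le b$ and $\mathbb E\|\Theta_t\|^8\le\beta^8$. Let

$$
B_j=\{t\in B:2^j\le\sqrt{\sigma_t}<2^{j+1}\},\qquad\Delta_j=2^{-j}\sum_{t\in B_j}\sqrt{\sigma_t}\,V_t\Theta_tV_t^\top .
$$

For a vector $q$, set $\delta_j=|q^\top\Delta_jq|$. Then $\sum_j4^j\delta_j\le b\,q^\top Kq$. Consequently,

$$
(q^\top\Delta q)^2\le2\sum_j2^j\delta_j\sum_{j'\le j}2^{j'}\delta_{j'}\le4b\,(q^\top Kq)\max_j\delta_j .
$$

For small $u>0$, both $K+u\Delta$ and $K-u\Delta$ are positive semidefinite. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and Lemma 3.2 yield

$$
\mathcal D(K+u\Delta,K-u\Delta)\le8u^2b\Big(\sum_j|\Delta_j|_8^2\Big)^{1/2}.
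$$

For fixed values of the $\Theta_t$, apply Lemma 3.1 to these two constant matrices. Since

$$
F_{K+u\Delta}(x)-F_{K-u\Delta}(x)=u\langle\nabla^2F_K(x),\Delta\rangle+o(u),
$$

we obtain

$$
\sup_x|\langle\nabla^2F_K(x),\Delta\rangle|\le C\ell^{1/8}b^{1/2}\Big(\sum_j|\Delta_j|_8^2\Big)^{1/4}.
$$

By (1), $\sum_j\mathbb E|\Delta_j|_8^2\le C\ell^{3/2}\beta^2$. The expected supremum is therefore at most $C\sqrt{\ell b\beta}$.

In general, split $\Theta_t$ according to the events $\|\Theta_t\|\le1$ (for $i=0$) and $2^{i-1}<\|\Theta_t\|\le2^i$ (for $i\ge1$), and center each piece. For piece $i$ we can take $b=2^{i+1}$ and, by the moment assumption, $\beta=C2^{-3i}$. The resulting bounds $C2^{-i}\sqrt\ell$ are summable. ∎

Let $\omega$ be uniform on the vertices $w_1,w_2,w_3$ of a centered equilateral triangle in $\mathbb R^2$ with $|w_a|^2=2$. Its covariance is $I$. Let $g\sim N(0,I_2)$, and let $\xi$ equal $2$ with probability $1/8$ and $0$ otherwise. With $\omega,g,\xi$ independent, put

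$$
\omega^*=\xi\omega+g/\sqrt2 .
$$

Since $\mathbb E\xi^2=1/2$ and $\mathbb E\xi^3=1$, each of the following pairs of laws $(\nu,\nu')$ has equal moments through order $\gamma$:

- the laws of $\omega$ and $\omega^*$, with $\gamma=3$;
- the laws of $\xi\omega$ and $g/\sqrt2$, with $\gamma=2$.

Fix one of these pairs and a test function $F$. Let $U=R+\sum_{t\in T}V_t\zeta_t$, where the $\zeta_t$ are independent with law $(1-s)\nu+s\nu'$, and $R$ is integrable and independent of them. Then

$$
\frac d{ds}\mathbb EF(U)=\sum_{t\in T}\phi_t,\qquad \phi_t=\int\mathbb EF\big(U+V_t(z-\zeta_t)\big)\,(\nu'-\nu)(dz). \tag{4}
$$

**Lemma 3.5.** *There is a universal $\sigma_0\ge1$ with the following property. Let $B\subset T$, $|B|\le2\ell$, and $\sigma_t\ge\sigma_0$ for $t\in B$. Suppose $R$ has an independent Gaussian summand with covariance at least $2\sum_{t\in B}\sigma_tV_tV_t^\top$. Then, for every $s\in[0,1]$,*

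$$
\sum_{t\in B}\sigma_t^{\gamma/2}|\phi_t|\le C\sqrt\ell .
$$

*Proof.* Let $K=\sum_{t\in B}\sigma_tV_tV_t^\top$. We may write $R=R'+Z+\sum_{t\in B}\sqrt{\sigma_t}\,V_tg_t$ with independent terms, where $Z\sim N(0,K)$ and $g_t\sim N(0,I_2)$. Put $U'=U-Z$. Integrating out $Z$ replaces $F$ and $U$ in (4) by $F_K$ and $U'$.

Expand in $z$ around zero. The constant and linear terms cancel, leaving

$$
\phi_t=\int\!\!\int_0^1(1-u)\,\mathbb E\big\langle\nabla^2F_K\big(U'+V_t(uz-\zeta_t)\big),V_tzz^\top V_t^\top\big\rangle\,du\,(\nu'-\nu)(dz).
$$

The shift in the argument amounts to shifting $g_t$ by $y=(uz-\zeta_t)/\sqrt{\sigma_t}$. A Gaussian change of variables gives $\phi_t=\mathbb E\langle\nabla^2F_K(U'),V_t\Xi_tV_t^\top\rangle$, where

$$
\Xi_t=\int\!\!\int_0^1(1-u)\,zz^\top e^{\langle y,g_t\rangle-|y|^2/2}\,du\,(\nu'-\nu)(dz).
$$

Each $\Xi_t$ depends only on $(\zeta_t,g_t)$, so these matrices are independent. They are centered because the second moments of $\nu$ and $\nu'$ agree.

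For the same reason, subtracting $1$ from the exponential leaves $\Xi_t$ unchanged. If $\gamma=3$, we may also subtract $\langle y,g_t\rangle$. For fixed $y$, Taylor's formula and Hölder's inequality bound the $L^{32}$ norm of what remains by $C|y|^{\gamma-1}e^{C|y|^2}$.

We have $|y|\le(|z|+|\zeta_t|)/\sqrt{\sigma_t}$, and $e^{|z|^2/4}$ is integrable under all four laws. Thus, if $\sigma_0$ is large enough,

$$
\big(\mathbb E\|\Xi_t\|^{32}\big)^{1/32}\le C\sigma_t^{-(\gamma-1)/2}.
$$

Apply Lemma 3.4 with $\Theta_t=C^{-1}\operatorname{sgn}(\phi_t)\,\sigma_t^{(\gamma-1)/2}\Xi_t$. ∎

**Proposition 3.6.** *For independent copies $\omega_1,\dots,\omega_n$ of $\omega$,*

$$
\mathcal W\Big(\sum_{t=1}^nV_t\omega_t,\;N(0,K_{[n]})\Big)\le C\sqrt\ell .
$$

*Proof.* Discard the zero matrices. Put $d=2\ell$, and stack the two columns of $V_t$ into a vector $v_t\in\mathbb R^d$. A semidefinite inequality between linear combinations of the $v_tv_t^\top$ implies the same inequality for the $V_tV_t^\top$, by adding the two diagonal blocks.

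*Step 1: ordering the summands.* Let $C_0=128\sigma_0$, and consider an index set $T$ of size $m\ge C_0d$. With $Q=\sum_{t\in T}v_tv_t^\top$, the numbers $v_t^\top Q^+v_t$ for $t\in T$ sum to at most $d$. At least $m/2$ of them are therefore at most $2d/m$.

Apply Theorem 2.1 to those vectors with $N=\lfloor m/(2d)\rfloor\ge m/(4d)$. Some class has at least $d$ elements. Taking exactly $d$ of them gives $B\subset T$ with $K_B\preceq(16d/m)K_T$. Hence

$$
K_{T\setminus B}\succeq\frac m{32d}K_B .
$$

Starting from $[n]$, remove such blocks until a set $B_0$ of size less than $C_0d$ remains. Number the removed blocks $B_1,B_2,\dots$ in reverse order of removal. Then

$$
K_{B_0\cup\dots\cup B_{j-1}}\succeq\frac{C_0+j-1}{32}K_{B_j}. \tag{5}
$$

*Step 2: replacing $\omega_t$ by $\omega_t^*$.* On $B_0$ this costs $C\sqrt\ell$, because Proposition 3.3 compares both partial sums with the same Gaussian.

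Next treat $B_1,B_2,\dots$ in order. When we reach $B_j$, the earlier blocks supply an independent Gaussian summand with covariance $\frac12K_{B_0\cup\dots\cup B_{j-1}}$. By (5), Lemma 3.5 applies with $T=B=B_j$, $\gamma=3$, and $\sigma_t=(C_0+j-1)/128$. Integrating (4) shows that block $j$ costs at most $Cj^{-3/2}\sqrt\ell$. These costs sum to at most $C\sqrt\ell$.

*Step 3: replacing $\omega_t^*$ by Gaussians.* Now let $Q=\sum_{t\le n}v_tv_t^\top$ and $\lambda_t=v_t^\top Q^+v_t$. At most $32\sigma_0d$ indices have $\lambda_t>1/(32\sigma_0)$. Proposition 3.3 replaces those summands by Gaussians at cost $C\sqrt\ell$.

Let $T$ be the set of remaining indices. The sum now has the form $R+\sum_{t\in T}V_t\xi_t\omega_t$, where $R$ is an independent Gaussian vector with covariance at least $K_{[n]}/2$. We use (4) with $\gamma=2$. It suffices to prove that $\sum_{t\in T}|\phi_t|\le C\sqrt\ell$.

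Choose an integer $N$ with $N\lambda_t\ge1$ for all $t\in T$, and let $N_t=\lceil N\lambda_t\rceil\le2N\lambda_t$. Take $N_t$ copies of $v_t/\sqrt{N_t}$ for each $t\in T$. There are at most $2Nd$ copies in total, and Theorem 2.1 partitions them into $N$ classes. Subdivide these into at most $3N$ classes, each of size at most $d$.

If class $B$ contains $c_{t,B}$ copies of index $t$, set $\sigma_{t,B}=Nc_{t,B}/(16N_t)$. Then

$$
2\sum_t\sigma_{t,B}V_tV_t^\top\preceq\tfrac12K_{[n]},\qquad\sum_B\sigma_{t,B}=\frac N{16}.
$$

Every nonzero $\sigma_{t,B}$ is at least $1/(32\lambda_t)\ge\sigma_0$. Apply Lemma 3.5 to the indices occurring in each class, and sum over the classes:

$$
\frac N{16}\sum_{t\in T}|\phi_t|\le3N\cdot C\sqrt\ell .
$$

This proves the required bound. ∎

### 3.3 Sums of bounded vectors

**Theorem 3.7.** *Let $Y_1,\dots,Y_n$ be independent centered vectors in $\mathbb R^\ell$ with $\|Y_t\|_\infty\le b$. Then*

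$$
\mathcal W\Big(\sum_tY_t,\;N\big(0,\textstyle\sum_t\operatorname{cov}Y_t\big)\Big)\le Cb\sqrt\ell .
$$

*Proof.* Take three independent copies $Y_t^1,Y_t^2,Y_t^3$ of each $Y_t$. Let $\bar Y_t$ be their average, and put $V_t=\frac13\sum_aY_t^aw_a^\top$. Since $\langle w_a,w_{a'}\rangle=-1$ for $a\ne a'$, we have $V_tw_a=Y_t^a-\bar Y_t$. The squared norm of a row of $V_t$ is the variance of three equally weighted numbers in $[-b,b]$, so it is at most $b^2$.

Condition on all the copies. By Proposition 3.6, the two sums

$$
\sum_t(\bar Y_t+V_t\omega_t)\qquad\text{and}\qquad\sum_t(\bar Y_t-V_t\omega_t)
$$

are both within $Cb\sqrt\ell$ of the same Gaussian law. Averaging over the copies shows that their unconditional laws are within $2Cb\sqrt\ell$ of each other.

The first sum has the law of $\sum_tY_t$. The second has the law of

$$
\sum_t\Big(\tfrac23Y_t^1+\tfrac23Y_t^2-\tfrac13Y_t^3\Big).
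$$

This is a sum of $3n$ independent centered vectors bounded by $2b/3$. Its total covariance is unchanged.

Iterate the construction. The costs sum to at most $2Cb\sqrt\ell\sum_{j\ge0}(2/3)^j$. The iterates converge weakly to the stated Gaussian by Lindeberg's theorem. Their second moments are constant, so they also converge in $\mathcal W$. ∎

## 4 Central limit theorem for a growing number of composite functionals

**Theorem 4.1.** *Under (a1)–(a3), for all $n$, $\ell$, and $J$,*

$$
\mathcal W\big(\sqrt n(\hat r-r),G\big)\le C_L\Big(\sqrt{\ell/n}+\sqrt n\,h_n\Big).
$$

*Proof.* Let $\delta$ be the largest norm of $(P_n-P)f^i_j$ and $(P_n-P)\nabla_\eta f^i_j$, evaluated at $\bar\eta^i_{j+1}$, over all agents and layers. Hoeffding's inequality and a union bound give $\mathbb E\delta^2\le C_L\log(2\ell)/n$.

Fix an agent, omit its index, and write $\varepsilon_j=\hat\eta_j-\bar\eta_j$. Smoothing changes a layer by at most $Lh_n$. If $|\varepsilon_{j+1}|\le1/L$, Taylor's formula gives

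$$
\Big|\varepsilon_j-(P_n-P)f_j(\bar\eta_{j+1},\cdot)-\mathbb E[\nabla_\eta f_j(\bar\eta_{j+1},X)]\,\varepsilon_{j+1}\Big|\le\delta|\varepsilon_{j+1}|+L|\varepsilon_{j+1}|^2+Lh_n .
$$

On the event $\delta+h_n\le c_L$, downward induction from $j=k+1$ yields

$$
|\varepsilon_j|\le C_L(\delta+h_n)\le1/L,\qquad|\varepsilon_j-P_n\psi_j|\le C_L(\delta^2+h_n).
$$

Off this event, the second inequality holds with a larger $C_L$, because its left-hand side is bounded. Therefore

$$
\sqrt n\,\mathbb E\|\hat r-r-P_n\psi\|_\infty\le C_L\Big(\frac{\log(2\ell)}{\sqrt n}+\sqrt n\,h_n\Big). \tag{6}
$$

The vector $\psi(X)$ is centered and satisfies $\|\psi(X)\|_\infty\le C_L$. Apply Theorem 3.7 to $\sqrt nP_n\psi$, and use $\log(2\ell)\le C\sqrt\ell$. ∎

For a kernel estimator whose marginal first moments are uniformly bounded, the last term vanishes under the bandwidth condition of [5].

## 5 Application to systemic risk

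### 5.1 Arbitrary coherent aggregation

Define the error of the Gaussian approximation by

$$
\mathcal E=\mathcal W\Big(\sqrt n\,[\varrho_0(\hat r)-\varrho_0(r)],\ \sqrt n\,[\varrho_0(r+G/\sqrt n)-\varrho_0(r)]\Big).
$$

If all $r_i$ are equal, the second variable is $\varrho_0(G)=\max_{\zeta\in\partial\varrho_0(0)}\langle\zeta,G\rangle$, the limit displayed in [5, Section 5.3]. For a general fixed $r$, it converges to the same expression with the subdifferential taken at $r$.

Monotonicity and translation equivariance make every coherent $\varrho_0$ 1-Lipschitz for $\|\cdot\|_\infty$. Under (a1)–(a3), Theorem 4.1 therefore gives

$$
\mathcal E\le C_L\big(\sqrt{\ell/n}+\sqrt n\,h_n\big). \tag{7}
$$

The first term cannot be improved.

**Theorem 5.1.** *For all $n,\ell\ge1$, there exist a coherent $\varrho_0$ and a centered loss vector $X\in\{-1,0,1\}^\ell$ such that, for the individual risks $r_i=\mathbb EX^i$,*

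$$
\mathcal E\ge c\min\big\{1,\sqrt{\ell/n}\big\}.
$$

*This holds for the empirical estimator and for every centered smoothing measure, whatever its bandwidth.*

*Proof.* Centered smoothing does not change a sample mean, so we may ignore it.

Suppose first that $\min(n,\ell)$ is below a fixed constant. Let $\varrho_0(x)=x_1$, let $X^1$ be a random sign, and let the other losses be zero. Then $\sqrt n\,\mathcal E\ge\mathbb E\operatorname{dist}(\sqrt nG_1,\mathbb Z)\ge c$, which suffices.

Otherwise, choose a power of two $m\ge4$ with

$$
2m+2\le\ell,\qquad m\le n/C_1,\qquad m\ge c\min(n,\ell),
$$

where $C_1$ is a large constant fixed below.

*The aggregation.* Let $H$ be the $m\times m$ Sylvester–Hadamard matrix. For $(y,y_0)\in\mathbb R^m\times\mathbb R$, define

$$
\Phi(y,y_0)=\frac1{2\sqrt m}\sum_{j=1}^m\max\Big\{\frac{(H^\top y)_j}m,\ \frac{|y_0|}{\sqrt m}\Big\}.
$$

This function is sublinear, and

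$$
|\Phi(y,y_0)|\le\tfrac12\big(|H^\top y|/m+|y_0|\big)\le\|(y,y_0)\|_\infty . \tag{8}
$$

Thus $\partial\Phi(0)$ lies in the unit ball of the $\ell^1$ norm. Every point of this ball is a difference $\zeta^+-\zeta^-$, where $(\zeta^+,\zeta^-)$ is a probability vector in $\mathbb R^{2m+2}$.

Let $\varrho_0(x)$ be the maximum of $\langle(\zeta^+,\zeta^-),x\rangle$ over all such probability vectors with $\zeta^+-\zeta^-\in\partial\Phi(0)$. Then $\varrho_0$ is coherent and $\varrho_0(v,-v)=\Phi(v)$. Any further agents receive zero weight and zero loss.

*Two systems.* Let $Y$ be a uniformly chosen column of $H$ minus the average column. Its first coordinate is zero and its other coordinates are signs. Let $\epsilon$ be an independent random sign. Consider

$$
X_+=(Y,\epsilon,-Y,-\epsilon),\qquad X_-=(-Y,\epsilon,Y,-\epsilon).
$$

Both vectors are centered and have the same covariance. Both systems therefore have the same approximation $\varrho_0(G)$.

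Each coordinate of $H^\top\sum_{t\le n}Y_t/m$ is distributed as a centered binomial variable $b$ with parameters $n$ and $1/m$. Put $\delta(x)=\mathbb E\max(b,x)-\mathbb E\max(-b,x)$. The means of $\sqrt n\,\varrho_0(\hat r)$ in the two systems differ by

$$
\frac12\sqrt{\frac mn}\;\mathbb E\,\delta\Big(\frac{|\epsilon_1+\dots+\epsilon_n|}{\sqrt m}\Big). \tag{9}
$$

*The effect of skewness.* The variance of $b$ is $\sigma^2=\frac nm(1-\frac1m)$, and its third cumulant is $\kappa=(1-\frac2m)\sigma^2$. Let $\varphi$ be its characteristic function. The identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos ux)u^{-2}du$ gives

$$
\delta(x)=\tfrac12\big(\mathbb E|b-x|-\mathbb E|b+x|\big)=-\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}\varphi(u)\,\sin ux}{u^2}\,du .
$$

For $|u|\le u_0$, with $u_0$ a small universal constant, we have $\log\varphi(u)=-\sigma^2u^2/2-i\kappa u^3/6+O(\sigma^2u^4)$ uniformly in $m$ and $n$. On that interval,

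$$
\Big|\operatorname{Im}\varphi(u)+\frac{\kappa u^3}6e^{-\sigma^2u^2/2}\Big|\le C(\sigma^2u^4+\sigma^4u^6)e^{-\sigma^2u^2/4}.
$$

This error contributes $O(1/\sigma)$ to the integral. The region $|u|>u_0$ also contributes $O(1/\sigma)$, because $|\varphi(u)|\le\exp(-2\sigma^2\sin^2(u/2))$. Evaluating the Gaussian integral gives, uniformly in $x$,

$$
\delta(x)=\frac{1-2/m}{3\sqrt{2\pi}}\,\frac x\sigma\,e^{-x^2/(2\sigma^2)}+O(1/\sigma).
$$

The leading term is nonnegative for $x\ge0$. For large $n$, the argument of $\delta$ in (9) lies in $[\sigma/2,2\sigma]$ with probability at least $c$, by the scalar central limit theorem. Since $\sigma^2\ge3C_1/4$, choosing $C_1$ large makes (9) at least $c\sqrt{m/n}$.

In one of the two systems, the mean of $\sqrt n\,\varrho_0(\hat r)$ differs from $\mathbb E\varrho_0(G)$ by at least half this amount. That difference is a lower bound for $\mathcal E$. ∎

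The same two systems defeat any approximating law, Gaussian or not, that depends only on $n$, $\varrho_0$, $r$, and the covariance. Since $\varrho_0$ is 1-Lipschitz, they also show that Theorem 3.7 is sharp for $\ell\le n$.

**Corollary 5.2.** *Fix $L\ge1$, a sequence $\ell_n$, and a bandwidth bound that is $o(n^{-1/2})$. Then $\mathcal E\to0$ uniformly over all systems of $\ell_n$ agents satisfying (a1)–(a3), all mixed estimators obeying the bound, and all coherent $\varrho_0$, if and only if $\ell_n=o(n)$.*

*Proof.* Sufficiency follows from (7). Necessity follows from Theorem 5.1 applied to the empirical estimator. ∎

The failure is not caused by the choice of metric. By (8), both laws compared in the example have second moment at most one. Truncating the test functions then shows that their bounded-Lipschitz distance also stays away from zero whenever $\ell_n/n$ does.

### 5.2 Comonotone aggregation

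A coherent measure is comonotone additive exactly when it is the Choquet integral of a submodular capacity [14, Section 4.7]. The maximum, the Average Value at Risk, and spectral measures are examples. Such aggregations allow many more agents.

**Proposition 5.3.** *Assume (a1)–(a3) and $\lambda^3\le n$, where $\lambda=\log(2\ell)$. If $\varrho_0$ is coherent and comonotone additive, then*

$$
\mathcal E\le C_L\big((\lambda^3/n)^{1/4}+\sqrt n\,h_n\big).
$$

*Proof.* Submodularity of the capacity, applied to level sets, gives $\varrho_0(x\vee y)+\varrho_0(x\wedge y)\le\varrho_0(x)+\varrho_0(y)$. Thus

$$
\rho(x)=\sqrt n\,[\varrho_0(r+x/\sqrt n)-\varrho_0(r)]
$$

is submodular, monotone, and translation equivariant.

Let $\rho_\varepsilon(x)=\mathbb E\rho(x+\varepsilon\Lambda)$, where $\Lambda$ has independent standard logistic coordinates. Then $|\rho_\varepsilon-\rho|\le C\varepsilon\lambda$, and $\nabla\rho_\varepsilon$ is a probability vector. The Hessian has nonpositive off-diagonal entries and zero row sums.

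The logarithmic derivative of the logistic density is bounded by one, so integration by parts gives $\partial_{ii}\rho_\varepsilon\le\partial_i\rho_\varepsilon/\varepsilon$. Hence $\sum_{i,j}|\partial_{ij}\rho_\varepsilon|\le2/\varepsilon$.

At cost $C\varepsilon$, we may restrict attention to smooth scalar functions $\chi$ with $|\chi'|\le1$ and $|\chi''|\le1/\varepsilon$. Then $F=\chi\circ\rho_\varepsilon$ satisfies $\sum_{i,j}|\partial_{ij}F|\le3/\varepsilon$.

Embed $\sqrt nP_n\psi$ in a martingale $M$ as in Proposition 3.3, after the same reduction to finite support. Apply Itô's formula to $F_{K(s)}(M_s)$ with $K(s)=e^{-s}\operatorname{cov}G$. This gives

$$
|\mathbb EF(\sqrt nP_n\psi)-\mathbb EF(G)|\le\frac3{2\varepsilon}\int_0^\infty\mathbb E\max_{i,j}|(A_s-\mathbb EA_s)_{ij}|\,ds .
$$

Each entry of $A_s$ is an average of $n$ independent variables bounded by $C_L$, with variance at most $C_Le^{-s}$. Bernstein's inequality bounds the integrand by $C_L(e^{-s/2}\sqrt{\lambda/n}+\lambda/n)$. The integrand is also at most $2\operatorname{tr}\mathbb EA_s\le C_L\ell e^{-s}$.

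Splitting the integral at $s=\log(\ell n)$ and using $\lambda^3\le n$ bounds it by $C_L\sqrt{\lambda/n}$. Choose $\varepsilon=(\lambda n)^{-1/4}$ and add the linearization error (6). ∎

## 6 Conclusions

For bounded, locally smooth composite functionals with negligible smoothing, the central limit theory of [5] extends to $\ell=o(n)$ agents. The error is of order at most $\sqrt{\ell/n}$ under arbitrary dependence. Over the class of all coherent aggregations, neither this range nor this rate can be improved, even when every agent reports a sample mean.

Larger systems require more structure, and comonotone aggregation is one sufficient condition. We do not claim that the exponent in Proposition 5.3 is sharp. Individual risks defined as optimal values are not treated here.
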